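# A Short Pathwise Convergence Proof for Nonsmooth Black-Box Bilevel Optimization with Bregman Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

BreZOSBA is a single-loop method for stochastic bilevel problems with a nonsmooth regularizer and access to function values only. We give a short, self-contained proof of its convergence theorem. One linearization identity supplies the one-step estimates, the Lipschitz constants and the smoothing bias. The triangle inequality for sequences then gives the theorem on every sample path, with no Lyapunov function and with constants at least as good as the original ones. The printed theorem needs corrections, which we state and justify. We obtain its query bound $\mathcal O(d_1(d_1+d_2)^2\epsilon^{-2})$ when $d_2=\mathcal O(d_1)$, show that the original parameter choice fails when $d_2\gg d_1$, and recover the bound in all dimensions with a known finite-difference estimator.

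## 1 Introduction

Hyper-parameter tuning and meta-learning lead to bilevel problems of the form
$$\min_{x\in\mathcal X\subseteq\mathbb R^{d_1}}\Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).$$
In the black-box setting, $f=\mathbb E f(\cdot;\xi)$ and $g=\mathbb E g(\cdot;\zeta)$ are seen only through sampled values.

Anonymous (n.d.), called *the source* below, introduced BreZOSBA for this setting. Its Theorem 1 bounds the mean squared step of the upper-level variable. The proof balances three long one-step lemmas in a Lyapunov function. It imports the smoothness of $F$, the smoothing bias and the Gaussian moment bounds from other papers.

We prove the bound and all of these ingredients from three observations.

1. One identity (Lemma 1) expresses the update directions through the distances to the exact inner solutions. The lower-level error acts on the linear-system variable as one more oracle error, so the steps $y^{t+1}-y^t$ never need to be estimated.
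2. Moving $x$ and Gaussian smoothing are both shifts of the argument. One application of the identity (Lemma 2) therefore gives the Lipschitz constants and the bias together.
3. The error recursions need not be solved or weighted against each other. Their $\ell_2$ norms over time satisfy linear inequalities, which we substitute into one another.

**Table 1:** The closest single-loop analyses.

| Reference | Oracle | Nonsmooth $h$ | How errors are combined |
|---|---|---|---|
| The source | stochastic | yes | Lyapunov function |
| Dizon & Valkonen (2024) | deterministic | yes | lemmas on coupled recurrences |
| Zhou et al. (2026) | deterministic | no | recursion unrolled, then squared |
| This paper | arbitrary errors | yes | triangle inequality |

As printed, the source's assumptions are contradictory, and its theorem omits step-size conditions that its proof uses. We prove a non-vacuous version on a step-size range that contains the range of the repaired original argument. Appendix C accounts for the differences and is not used in the proof.

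## 2 Related Works

### 2.1 Hypergradient Based Bilevel Optimization

The hypergradient formula and the smoothness of $F$ are standard (Ghadimi & Wang, 2018). The simultaneous update of three variables follows Dagréou et al. (2022).

Our inequalities (11)–(13) are versions, with oracle errors, of the tracking inequalities of Suonperä & Valkonen (2024) and Dizon & Valkonen (2024), which are the closest earlier work. Contraction toward a drifting minimizer is familiar from online optimization (Madden et al., 2020). Zhou et al. (2026) also work with unsquared errors, Chen et al. (2024) sum tracking errors over the horizon, and Li et al. (2024) use a small-gain argument to prove linear convergence. We claim none of these devices. Our contribution is to reduce the whole analysis to Lemma 1 and one scalar inequality.

For black-box problems, the Gaussian estimators come from Aghasi & Ghadimi (2024). When $h=0$, Rando & Vaiter (2026) obtain $\mathcal O(d_2(d_1+d_2)^2\epsilon^{-2})$ queries with Hessian estimates. They and Aghasi et al. (2025) reach linear dimension dependence with Hessian-free methods, so we claim no new best rate. Our variant (7) follows Yang et al. (2023) and Rando & Vaiter (2026).

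### 2.2 Bregman Distance-Based Methods

The stationarity measure and the descent estimate for a mirror step follow Ghadimi et al. (2016). Huang et al. (2022) brought them to bilevel optimization.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or spectral. We write $p=(x,y)$ and $d=d_1+d_2$. On derivatives and vectors in $\mathbb R^d$, subscripts $1,2$ select the $x$ and $y$ blocks. For a sequence $u$, put
$$\|u\|_T=\Big(\sum_{t=1}^T\|u^t\|^2\Big)^{1/2}.$$

### 3.2 Problem Setting

**Assumption 1.** On $\mathbb R^d$, $f$ is $L_0^f$-Lipschitz and $\nabla f$ is $L_1^f$-Lipschitz.

**Assumption 2.** On $\mathbb R^d$, $\nabla g$ is $L_1^g$-Lipschitz and $\nabla^2g$ is $L_2^g$-Lipschitz. Every $g(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 3.** $\mathcal X$ is closed and convex, and $h:\mathcal X\to\mathbb R$ is convex and lower semicontinuous.

**Assumption 4.** $\Phi^*=\inf_{\mathcal X}\Phi>-\infty$.

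**Assumption 5.** The samples $f(\cdot;\xi)$ are $C^1$ and the samples $g(\cdot;\zeta)$ are $C^2$. At every $p$, the mean squared deviations of $\nabla f(p;\xi)$, $\nabla g(p;\zeta)$, $\nabla^2g(p;\zeta)$ from $\nabla f(p)$, $\nabla g(p)$, $\nabla^2g(p)$ are at most $\sigma_f^2$, $\sigma_{g,1}^2$, $\sigma_{g,2}^2$.

We use the constants
$$L=L_1^g,\quad \kappa=\frac L{\mu_g},\quad r_z=\frac{L_0^f}{\mu_g},\quad M=L_1^f+L_2^gr_z,\quad N=(1+\kappa)M,\quad L_F=(1+\kappa)N.$$
Let $\mathcal Z=\{z\in\mathbb R^{d_2}:\|z\|\le r_z\}$, with projection $\mathcal P_{\mathcal Z}$, and define
$$V(x,y,z)=\nabla f(x,y)-\nabla^2g(x,y)\,(0,z),\qquad z^*(x)=\big([\nabla^2_{22}g]^{-1}\nabla_2f\big)(x,y^*(x)).$$

### 3.3 Gaussian Smoothing

Let $w=(u,v)\sim\mathcal N(0,I_d)$. For positive radii $\eta_i,\mu_i$, $i=1,2$, let $S_i=\operatorname{diag}(\eta_iI_{d_1},\mu_iI_{d_2})$ and
$$\tilde f(p)=\mathbb Ef(p+S_1w),\qquad \tilde g(p)=\mathbb Eg(p+S_2w).$$
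The analogues of $y^*,z^*,F,V$ for this pair are $\tilde y,\tilde z,\tilde F,\tilde V$. Set
$$\delta^2=\max_i(\eta_i^2d_1+\mu_i^2d_2),\qquad \chi=\max_i\max\{\eta_i/\mu_i,\ \mu_i/\eta_i\}.$$

## 4 The Zeroth-Order Bilevel Algorithm

### 4.1 Single-Loop Zeroth-Order Directions

We begin with two properties of the exact directions. Their proofs are in Appendix A.

**Lemma 1 (Linearization).** *Under Assumptions 1 and 2, $z^*(x)\in\mathcal Z$, and for all $x,y,z$ there are a symmetric matrix $Q$ and a vector $W$ with*
$$\nabla_2g(x,y)=Q\,(y-y^*(x)),\qquad \mu_gI\preceq Q\preceq LI,\tag{1}$$
$$V(x,y,z)=(\nabla F(x),0)-\nabla^2g(x,y)\,(0,z-z^*(x))+W,\qquad \|W\|\le M\|y-y^*(x)\|.\tag{2}$$

**Lemma 2 (Shifts).** *Under Assumptions 1 and 2, let $f^\circ(p)=\mathbb Ef(p+\omega)$ and $g^\circ(p)=\mathbb Eg(p+\omega')$, where $\mathbb E\|\omega\|^2,\mathbb E\|\omega'\|^2\le s^2$. Then $(f^\circ,g^\circ)$ satisfies both assumptions with the same constants, and its analogues of $y^*,z^*,F$ satisfy, at every $x$,*
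$$\|y^\circ-y^*\|\le\kappa s,\qquad \|z^\circ-z^*\|\le Ns/\mu_g,\qquad \|\nabla F^\circ-\nabla F\|\le L_Fs.$$

**Remark 1.** The constant shift $\omega=\omega'=(x'-x,0)$ shows that $y^*,z^*,\nabla F$ are Lipschitz with constants $\kappa$, $N/\mu_g$, $L_F$. The Gaussian shifts show that $\|\nabla\tilde F-\nabla F\|\le L_F\delta$. They also show that Lemma 1 and these Lipschitz bounds apply to $(\tilde f,\tilde g)$.

The algorithm estimates derivatives by
$$\hat\nabla f(p)=\tfrac12\big[f(p+S_1w;\xi)-f(p-S_1w;\xi)\big]S_1^{-1}w,\tag{3}$$
$$\hat\nabla g(p)=\tfrac12\big[g(p+S_2w;\zeta)-g(p-S_2w;\zeta)\big]S_2^{-1}w,\tag{4}$$
$$\hat\nabla^2g(p)=\tfrac12\big[g(p+S_2w;\zeta)+g(p-S_2w;\zeta)-2g(p;\zeta)\big]S_2^{-1}(ww^\top-I)S_2^{-1}.\tag{5}$$
The Gaussians used for $f$ and $g$ may be equal or independent. Put $\hat V=\hat\nabla f-\hat\nabla^2g\,(0,z)$. The directions $D_x^t,D_y^t,D_z^t$ are the averages of $n=BB'$ fresh independent copies of
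$$\hat V_1,\qquad \hat\nabla_2g,\qquad -\hat V_2\tag{6}$$
at $(x^t,y^t,z^t)$. The *finite-difference variant* replaces $\hat\nabla^2g(p)\,(0,z)$ by
$$\big[\hat\nabla g(p+\delta(0,z))-\hat\nabla g(p)\big]/\delta,\tag{7}$$
with the same $(\zeta,w)$ in both terms.

**Lemma 3 (Estimators).** *Under Assumptions 1, 2 and 5, let $z\in\mathcal Z$ and $m=L_0^f+\sigma_f+r_z(L+\sigma_{g,2})$. The estimators (6) have means $\tilde V_1,\nabla_2\tilde g,-\tilde V_2$, and their $L^2$ norms are at most*
$$10\chi^2m\,d\sqrt{d_1},\qquad 4\chi\sqrt{dd_2}\,\big(\sigma_{g,1}+\|\nabla g(p)\|+2L\delta\big),\qquad 10\chi^2m\,d\sqrt{d_2}.$$
*With (7), $\hat V$ has $L^2$ norm at most $4\chi md$, and $\|\mathbb E\hat V-\tilde V\|\le L_2^gr_z^2\delta/2$.*

### 4.2 Mirror Descent for Upper-Level Variables

Let each $\psi_t$ be differentiable and $\rho$-strongly convex, with Bregman distance $\mathcal B_{\psi_t}(x,x')=\psi_t(x)-\psi_t(x')-\langle\nabla\psi_t(x'),x-x'\rangle$. The source's two-stage update of $y$ is one step of length $\gamma=\tau\beta$.

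**Algorithm 1 (BreZOSBA).** Fix $x^1\in\mathcal X$, $y^1\in\mathbb R^{d_2}$ and $z^1\in\mathcal Z$. For $t=1,\dots,T$, set
$$x^{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle D_x^t,x\rangle+h(x)+\tfrac1\alpha\mathcal B_{\psi_t}(x,x^t)\Big\},$$
$$y^{t+1}=y^t-\gamma D_y^t,\qquad z^{t+1}=\mathcal P_{\mathcal Z}(z^t-\lambda D_z^t).$$

## 5 Convergence Analysis

Progress is measured by $\mathcal G^t=(x^{t+1}-x^t)/\alpha$. The oracle errors at $(x^t,y^t,z^t)$ are
$$e_x^t=D_x^t-\tilde V_1,\qquad e_y^t=D_y^t-\nabla_2\tilde g,\qquad e_z^t=D_z^t+\tilde V_2.$$
Let $A$ be any upper bound for $\|\nabla\tilde F-\nabla F\|^2$ on $\mathcal X$. By Remark 1, $A=L_F^2\delta^2$ is admissible. With $z_1^*=([\nabla_{22}^2\tilde g]^{-1}\nabla_2\tilde f)(x^1,y^1)$, the initial gap is
$$H^1=\Phi(x^1)-\Phi^*+\|y^1-\tilde y(x^1)\|^2+\|z^1-z_1^*\|^2.$$

We need one fact about sequences.

**Lemma 4.** *If $0<q\le1$ and nonnegative numbers satisfy $a_{t+1}\le(1-q)a_t+u_t$, then $\|a\|_T\le a_1/\sqrt q+\|u\|_T/q$.*

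**Theorem 1.** *Let Assumptions 1–5 hold, put $\theta=\min\{\gamma,\lambda\}$, and suppose that*
$$0<\gamma,\lambda\le\frac1L,\qquad 0<\alpha\le\rho\mu_g\min\Big\{\frac{\theta}{5L_F},\ \frac{\theta}{16N^2},\ \frac{\lambda}{4L^2}\Big\}.\tag{8}$$
*Then, however the directions are generated,*
$$\|\mathcal G\|_T^2\le\frac{8H^1}{\alpha\rho}+\frac{16}{\rho^2}\big(TA+2\|e_x\|_T^2\big)+\frac{2\gamma\|e_y\|_T^2+8\lambda\|e_z\|_T^2}{\alpha\rho\mu_g}.\tag{9}$$
*In particular, let $\sigma_x^2,\sigma_y^2,\sigma_z^2$ bound the conditional variances of (6) at the iterates. Bounds in expectation and on average over $t$ suffice. Then Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G^t\|^2\le\frac{8H^1}{\alpha\rho T}+\frac{16}{\rho^2}\Big(A+\frac{2\sigma_x^2}{BB'}\Big)+\frac{2\beta\tau\sigma_y^2}{\alpha\rho\mu_gBB'}+\frac{8\lambda\sigma_z^2}{\alpha\rho\mu_gBB'}.\tag{10}$$

**Remark 2.** Inequality (10) is the source's (23), with its two coefficients $200/6$ lowered to $2$ and $8$. No separate condition on $\tau$ is needed.

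For the query count, we replace the source's global Lipschitz condition on $g$ by a weaker one that can be satisfied. Implied constants depend on the constants in the assumptions, $\rho$, the step sizes and bounds on $\chi$ and $H^1$, but not otherwise on $d_1,d_2,\epsilon$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\|\nabla g(x,y^*(x))\|\le L_0^g$ on $\mathcal X$. For $0<\epsilon\le1$, take $\delta^2$ at most a small constant times $\epsilon$. Then $T=\mathcal O(\epsilon^{-1})$ iterations and*
$$\mathcal O\big(\max\{d_1,d_2\}(d_1+d_2)^2\epsilon^{-2}\big)$$
*queries give $\frac1T\sum_t\mathbb E\|\mathcal G^t\|^2\le\epsilon$. With (7), $\mathcal O((d_1+d_2)^2\epsilon^{-2})$ queries suffice.*

The source's radii have $\chi=1$ and $\delta=\mathcal O(\epsilon/d)$, so they are covered.

## 6 Conclusion

The convergence bound for BreZOSBA is a deterministic stability estimate that follows from one linearization and the triangle inequality. Probability is needed only to bound the oracle errors, so the same proof applies to other estimators, including biased ones.

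## A Detailed Proofs of the Lemmas

### A.1 Proof of Lemma 1

We have $\|z^*\|\le L_0^f/\mu_g$ by definition. Since $\nabla_2g(x,y^*(x))=0$, (1) holds with $Q$ the average of $\nabla_{22}^2g(x,\cdot)$ over the segment from $y^*$ to $y$.

The implicit function theorem gives the Jacobian of $y^*$ as $-[\nabla^2_{22}g]^{-1}\nabla^2_{21}g$. By the chain rule, $V(x,y^*,z^*)=(\nabla F(x),0)$. As $V$ is affine in $z$, (2) holds with $W=V(x,y,z^*)-V(x,y^*,z^*)$, whose norm is at most $(L_1^f+L_2^gr_z)\|y-y^*\|$. ∎

### A.2 Proof of Lemma 2

By dominated convergence, derivatives commute with the expectations. Hence the assumptions are inherited, $\|\nabla g^\circ-\nabla g\|\le Ls$, and $\|V^\circ-V\|\le Ms$ for $z\in\mathcal Z$.

Apply Lemma 1 for $(f,g)$ at the point $(x,y^\circ,z^\circ)$, where $\nabla_2g^\circ=0$ and $V^\circ=(\nabla F^\circ,0)$. Then (1) gives $\|y^\circ-y^*\|\le\kappa s$, and (2) gives
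$$\big\|(\nabla F^\circ-\nabla F,0)+\nabla^2g(x,y^\circ)\,(0,z^\circ-z^*)\big\|\le Ms+M\kappa s=Ns.$$
The second block yields $\|z^\circ-z^*\|\le Ns/\mu_g$. The first then yields $\|\nabla F^\circ-\nabla F\|\le Ns+\kappa Ns=L_Fs$. ∎

### A.3 Proof of Lemma 3

*Norms.* Let $\omega=S_iw$ be the relevant shift. The scalar factors in (3) and (5), including the $\frac12$, equal
$$\frac12\int_{-1}^1\langle\nabla f(p+s\omega;\xi),\omega\rangle\,ds,\qquad \frac12\int_{-1}^1(1-|s|)\,\omega^\top\nabla^2g(p+s\omega;\zeta)\,\omega\,ds,$$
and (4) is like (3). For fixed $w$, Minkowski's inequality bounds the $L^2$ norms of the factors in (3), (4), (5) by
$$(L_0^f+\sigma_f)\|\omega\|,\qquad(\sigma_{g,1}+\|\nabla g(p)\|+L\|\omega\|)\|\omega\|,\qquad\tfrac12(L+\sigma_{g,2})\|\omega\|^2.$$
The first two multiply $u/\eta_i$ or $v/\mu_i$. The third multiplies $u\langle v,z\rangle/(\eta_2\mu_2)$ or $(v\langle v,z\rangle-z)/\mu_2^2$.

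A vector $X$ with independent centered Gaussian coordinates satisfies $\|X\|_{L^8}\le2\|X\|_{L^2}$, by Minkowski's inequality in $L^4$ for $\sum_jX_j^2$ and the eighth moment $105<2^8$. Each product above has at most four Gaussian factors. Hölder's inequality therefore lets us replace $\|\omega\|,\|u\|,\|v\|,|\langle v,z\rangle|$ by twice their $L^2$ norms. These norms are at most $\min\{\delta,\max(\eta_i,\mu_i)\sqrt d\}$, $\sqrt{d_1}$, $\sqrt{d_2}$ and $r_z$, which gives the three stated bounds.

*Means.* For $\varphi\in\{f,g\}$ and the corresponding $S$, differentiating the Gaussian density gives
$$\nabla\tilde\varphi(p)=\mathbb E[\varphi(p+Sw)S^{-1}w],\qquad\nabla^2\tilde\varphi(p)=\mathbb E[\varphi(p+Sw)S^{-1}(ww^\top-I)S^{-1}].$$
Unbiasedness follows from the symmetry $w\mapsto-w$ and $\mathbb Eww^\top=I$.

*The variant.* With $\bar z=(0,z)$, expression (7) is $S_2^{-1}w$ times
$$\frac12\int_{-1}^1\!\int_0^1\omega^\top\nabla^2g(p+s\omega+s'\delta\bar z;\zeta)\,\bar z\,ds'ds.$$
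For fixed $w$, this scalar has $L^2$ norm at most $r_z(L+\sigma_{g,2})\|\omega\|$. Thus $\|\hat V\|_{L^2}\le4\chi md$, as before. The mean of (7) is $\int_0^1\nabla^2\tilde g(p+s'\delta\bar z)\bar z\,ds'$, which lies within $L_2^gr_z^2\delta/2$ of $\nabla^2\tilde g(p)\bar z$. ∎

### A.4 Proof of Lemma 4

Convexity of the square gives $a_{t+1}^2\le(1-q)a_t^2+u_t^2/q$. Summing gives $q\|a\|_T^2\le a_1^2+\|u\|_T^2/q$. Divide by $q$ and take square roots. ∎

## B Detailed Proofs of the Main Results

### B.1 Proof of Theorem 1

Put $a_t=\|y^t-\tilde y(x^t)\|$, $b_t=\|z^t-\tilde z(x^t)\|$ and $E^t=D_x^t-\nabla F(x^t)$.

**Step 1: one iteration.** Lemma 1 for the smoothed pair at $(x^t,y^t,z^t)$ gives
$$\begin{aligned}
y^t-\gamma D_y^t-\tilde y(x^t)&=(I-\gamma Q)(y^t-\tilde y(x^t))-\gamma e_y^t,\\
z^t-\lambda D_z^t-\tilde z(x^t)&=(I-\lambda\nabla_{22}^2\tilde g)(z^t-\tilde z(x^t))+\lambda W_2-\lambda e_z^t,\\
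D_x^t-\nabla\tilde F(x^t)&=-\nabla_{12}^2\tilde g\,(z^t-\tilde z(x^t))+W_1+e_x^t,
\end{aligned}$$
with $\|W\|\le Ma_t$. The projection is nonexpansive and fixes $\tilde z(x^t)$. By Remark 1, the targets $\tilde y$ and $\tilde z$ move by at most $\kappa\alpha\|\mathcal G^t\|$ and $N\alpha\|\mathcal G^t\|/\mu_g$. Since $\gamma,\lambda\le1/L$,
$$a_{t+1}\le(1-\gamma\mu_g)a_t+\gamma\|e_y^t\|+\kappa\alpha\|\mathcal G^t\|,\tag{11}$$
$$b_{t+1}\le(1-\lambda\mu_g)b_t+\lambda(Ma_t+\|e_z^t\|)+N\alpha\|\mathcal G^t\|/\mu_g,\tag{12}$$
$$\|E^t\|\le\sqrt A+\|e_x^t\|+Ma_t+Lb_t.\tag{13}$$
Also $\tilde V_2(x^1,y^1,z_1^*)=0$, so the second block of (2) gives $b_1\le\|z^1-z_1^*\|+Ma_1/\mu_g$.

**Step 2: norms over time.** Lemma 4 turns (11) and (12) into
$$\|a\|_T\le\frac{a_1}{\sqrt{\gamma\mu_g}}+\frac{\|e_y\|_T}{\mu_g}+\frac{\kappa\alpha}{\gamma\mu_g}\|\mathcal G\|_T,\tag{14}$$
$$\|b\|_T\le\frac{b_1}{\sqrt{\lambda\mu_g}}+\frac{M\|a\|_T+\|e_z\|_T}{\mu_g}+\frac{N\alpha}{\lambda\mu_g^2}\|\mathcal G\|_T.$$
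Take $\|\cdot\|_T$ in (13) and substitute. The total coefficient of $\|a\|_T$ is $M+\kappa M=N$. That of $\|\mathcal G\|_T$ is then at most $2\kappa N\alpha/(\theta\mu_g)\le2\rho/5$, by (8). Hence
$$\|E\|_T\le R+\tfrac{2\rho}5\|\mathcal G\|_T,\tag{15}$$
where
$$R=\sqrt{TA}+\|e_x\|_T+\frac{N\|e_y\|_T}{\mu_g}+\frac{L\|e_z\|_T}{\mu_g}+\frac{2Na_1}{\sqrt{\theta\mu_g}}+\frac{L\|z^1-z_1^*\|}{\sqrt{\lambda\mu_g}}.$$

**Step 3: descent.** The objective defining $x^{t+1}$ is $(\rho/\alpha)$-strongly convex, and $\mathcal B_{\psi_t}(x,x')\ge\frac\rho2\|x-x'\|^2$. Comparing its values at $x^t$ and at the minimizer gives
$$\alpha\langle D_x^t,\mathcal G^t\rangle+h(x^{t+1})-h(x^t)\le-\alpha\rho\|\mathcal G^t\|^2.$$
Since $\nabla F$ is $L_F$-Lipschitz and (8) gives $\alpha L_F\le\rho/5$,
$$\Phi(x^{t+1})-\Phi(x^t)\le-\tfrac9{10}\alpha\rho\|\mathcal G^t\|^2+\alpha\|E^t\|\|\mathcal G^t\|.$$
Sum over $t$, then use Cauchy–Schwarz and (15). With $\Delta=\Phi(x^1)-\Phi^*$,
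$$\frac\rho2\|\mathcal G\|_T^2\le\frac\Delta\alpha+R\|\mathcal G\|_T\le\frac\Delta\alpha+\frac{R^2}\rho+\frac\rho4\|\mathcal G\|_T^2.$$
Thus $\|\mathcal G\|_T^2\le4\Delta/(\alpha\rho)+4R^2/\rho^2$.

**Step 4: constants.** Because $\frac14+\frac58\le1$, Cauchy–Schwarz bounds $R^2$ by $4TA$ plus eight times the sum of the squares of its other five terms. By (8), $N^2\le\rho\mu_g\theta/(16\alpha)$ and $L^2\le\rho\mu_g\lambda/(4\alpha)$. Therefore
$$\frac{4R^2}{\rho^2}\le\frac{16TA+32\|e_x\|_T^2}{\rho^2}+\frac{2\gamma\|e_y\|_T^2+8\lambda\|e_z\|_T^2}{\alpha\rho\mu_g}+\frac{8(a_1^2+\|z^1-z_1^*\|^2)}{\alpha\rho}.$$
This proves (9).

Given the past, each error in Algorithm 1 is an average of $BB'$ independent terms, centered by Lemma 3. So $\mathbb E\|e_j\|_T^2\le T\sigma_j^2/(BB')$ for $j=x,y,z$, and taking expectations in (9) gives (10). ∎

### B.2 Proof of Corollary 1

Write $\overline u=\mathbb E\|u\|_T^2/T$. Let $K=\max\{d_1,d_2\}d^2$, or $K=d^2$ for the variant. Take $n\ge K$, $\delta\le1$ and $A=L_F^2\delta^2$, and let $C$ denote a constant that may change.

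Since $\|\nabla g(x^t,y^t)\|\le L_0^g+L(a_t+\kappa\delta)$, Lemma 3 gives
$$\overline{e_x}+\overline{e_z}\le C(K/n+\delta^2),\qquad\overline{e_y}\le C(K/n)(1+\overline a).$$
These moments are finite by induction. Indeed, if $a_1,\dots,a_t\in L^2$, then the errors up to time $t$ are in $L^2$, hence so are $\mathcal G^t$ by (9) and $a_{t+1}$ by (11).

Inequalities (9) and (14) now give
$$\overline{\mathcal G}\le C(1/T+\delta^2+K/n+\overline{e_y}),\qquad\overline a\le C(1+\overline{e_y}).$$
Thus $\overline{e_y}\le C(K/n)(1+\overline{e_y})$, so $\overline{e_y}\le2CK/n$ once $n\ge2CK$. It follows that $\overline{\mathcal G}\le C(1/T+\delta^2+K/n)$. Choose $T$ of order $1/\epsilon$ and $n$ of order $K/\epsilon$. The algorithm makes at most $6nT$ queries. ∎

## C Differences from the Printed Statement

Equation numbers marked S refer to the source. We use the following noiseless example twice:
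$$d_1=1,\quad\mathcal X=\mathbb R,\quad h=0,\quad\psi_t=\tfrac12x^2,\quad f=x-y_1,\quad g=\tfrac12(y_1-x)^2+\tfrac12\sum_{j\ge2}y_j^2.\tag{16}$$
Here $F=\tilde F=0$ and $r_z=\sqrt2$. Given the past, $\mathcal G^t$ has mean $-(1+[z^t]_1)$, where $[\cdot]_1$ is the first coordinate.

### C.1 Assumptions and Definitions

**Assumptions.** The source requires $g(x,\cdot)$ to be both Lipschitz and strongly convex on $\mathbb R^{d_2}$. No such function exists, so we drop the first requirement. We make explicit two conditions that its proofs use: regularity outside $\mathcal X$, where Gaussian queries land, and $z^1\in\mathcal Z$.

**Initial gap.** (S94) discards $H^{T+1}$, which is justified when $\Phi\ge0$. In that case our $H^1$ is at most the source's. In general $\Phi^*$ must be subtracted, since adding a constant to $f$ does not change the iterates.

**Bias.** Our $A$ has the role it has in (S65). The source's formula for it vanishes when $f$ is linear, and so is not a valid bound. For $f=y$ and $g=y^2+\sin(x+y)$, we have $F'(\pi/2)=1$ but $\tilde F'(\pi/2)=q/(2-q)$, where $q=e^{-(\eta_2^2+\mu_2^2)/2}$.

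**Estimators.** (S15) lacks the factor $\frac12$ needed for unbiasedness. Also, (S9)–(S11) cross $B$ samples with $B'$ directions, which does not divide the variance by $BB'$: without noise, changing $B$ has no effect. We use $BB'$ independent draws, at the same order of cost. Inequality (9) holds for either design.

### C.2 Step Sizes

Some coupling of $\alpha$ to the inner steps is necessary. In (16), fix $\alpha$, take $z^1=0$ and $\lambda=T^{-2}$, and let $n\to\infty$. In the limit $|[z^t]_1|\le1/T$ for $t\le T$. The left side of (10) is then at least $(1-1/T)^2$, while the right side, with $A=0$, is $\mathcal O(1/T)$.

The source imposes such a coupling just before (S93). Its derivation needs three repairs:

- (S44) and (S72) need $L_1^g$ in place of $L_2^g$, and so do the bounds on $\beta$ and $\lambda$.
- (S56) needs squared constants, which makes its coefficient at least $k^2$, where $k=M/\mu_g$.
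- (S61) and (S86) bound $1+4/(\mu_g\lambda)$ and $1+4/(\mu_g\gamma)$ by $5/3$, although both are at least $25$.

Put $\alpha'=\alpha/(\rho\mu_g)$ and note that the source's constant $\hat L^2$ is at least $2N^2$. After these repairs, the four coefficient conditions leading from (S92) to (S93) imply
$$16\kappa^2\alpha'\le\gamma,\qquad16N^2\alpha'\le\gamma,\qquad64L^2\alpha'\le\lambda,\qquad k^2\gamma\le\lambda.$$

These in turn imply the bound on $\alpha$ in (8). We have $L_F\le2\kappa N$ and $N\le2kL$. The geometric mean of the first two conditions gives $8L_F\alpha'\le\gamma$. The first, third and fourth give $32\kappa kL\alpha'\le\lambda$, so $8L_F\alpha'\le\lambda$. Finally, $16N^2\alpha'\le\lambda$ follows from the third if $k\le1$, and from the second and fourth if $k\ge1$.

### C.3 Dimension Dependence

The source's Remark 2 takes $n$ of order $d_1d^2/\epsilon$ and $T$ of order $1/\epsilon$. It relies on (S37), in which the two blocks are interchanged. This choice fails for (5) when $d_2\gg d_1$, even with independent draws.

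In (16), take equal radii, $x^1=0$, $y^1=0$ and $z^1=(0,1,0,\dots,0)$. Fix $T$ and the step sizes, and let $d_2\to\infty$ with $n\asymp d_2^2$. Condition on $z^t$ with $\|z^t\|\ge1$, and let $\Pi$ be a plane containing $z^t$ and the first axis.

Write the component of the $i$th sample $v_i$ orthogonal to $\Pi$ as $R_i\vartheta_i$, with $\|\vartheta_i\|=1$. The Hessian term of $D_z^t$ has orthogonal component $\sum_ic_i\vartheta_i$, where
$$|c_i|\ge R_i^3|\langle v_i,z^t\rangle|/(2n).$$
The $\vartheta_i$ are independent, uniform on the unit sphere of $\Pi^\perp$, and independent of the $c_i$.

By Chebyshev's inequality, $\sum_ic_i^2$ exceeds a constant times $d_2^3/n\to\infty$ with probability tending to one. Given the $c_i$, the quantity $\|\sum_ic_i\vartheta_i\|^2$ has mean $\sum_ic_i^2$ and variance at most $2(\sum_ic_i^2)^2/(d_2-2)$. The $f$ term of $D_z^t$ has bounded second moment. Hence $\|D_z^t\|\to\infty$ in probability, whereas $\mathbb E[D_z^t]_1^2=\mathcal O(1+d_2^2/n)=\mathcal O(1)$.

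These estimates are uniform over $1\le\|z^t\|\le r_z$. After projection, $\|z^{t+1}\|=r_z$ with probability tending to one, and $[z^{t+1}]_1\to0$ in probability. By induction and the boundedness of $z^t$, for every $t\le T$,
$$\mathbb E\|\mathcal G^t\|^2\ge(1+\mathbb E[z^t]_1)^2\to1.$$
So this parameter choice reaches no accuracy $\epsilon<1$ uniformly in $d_2$.
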